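# The variable-step relaxed projection algorithm without coercivity: sharp growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed projection algorithm treats a variational inequality over $C=\{x\in R^n\mid c(x)\le 0\}$, $c$ convex, with one halfspace projection per iteration. Its convergence has been proved under coercivity of the mapping. We assume instead that a solution with a Lagrange multiplier exists. The mapping is paramonotone and has the usual continuity properties, and the steps are square summable but not summable. We show that every run either converges to a solution or tends to infinity. If the mapping is monotone on $R^n$ and the solution set is bounded, then every run converges when $c$ grows at most cubically, and also when $c$ is a maximum of finitely many convex polynomials of any degree. The exponent 3 is sharp for $n\ge3$. For subdifferentials and co-coercive mappings, quadratic growth suffices with any solution set, and the exponent 2 is sharp for subdifferentials when $n\ge 4$. For mappings monotone on $R^n$, a change in the normalization of the step gives convergence for every convex $c$ and any solution set. An application to the Split Feasibility Problem (SFP) is given.

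*Keywords:* Variational inequality; Paramonotone; Relaxed projection; Coercivity; Growth condition; SFP

## 1. Introduction

Let $c:R^n\to R$ be convex with $C=\{x\mid c(x)\le0\}\neq\emptyset$, and let $F$ assign to each $x\in R^n$ a nonempty subset of $R^n$. The variational inequality problem (VI) asks for $z\in C$ and $e\in F(z)$ with

$$\langle e,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

We write $S$ for the set of solutions $z$, and $c_+=\max\{c,0\}$.

Since projecting onto $C$ may be expensive, Fukushima [8] proposed, for single-valued $F=f$, the iteration

$$x^{k+1}=P_{C^k}\Big[x^k-\rho_k\frac{f(x^k)}{\|f(x^k)\|}\Big],\tag{1.2}$$

where the halfspace $C^k\supseteq C$ is obtained by linearizing $c$ at $x^k$. Throughout this paper

$$\rho_k>0,\qquad \sum_{k=1}^\infty\rho_k=\infty,\qquad\sum_{k=1}^\infty\rho_k^2<\infty.\tag{1.3}$$

Fukushima assumed strong monotonicity. Yang [14, Theorem 3.1] replaced it by weak co-coercivity, together with a condition, (F$_2$), which makes the solution unique unless $f$ vanishes on $S$. Bello Cruz and Iusem [4] treated set-valued paramonotone mappings and proved that the accumulation points are solutions. These results use a Slater point and a coercivity condition, whose weakest form is the following: for some $z\in C$ and some bounded set $D$,

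$$\langle v,x-z\rangle\ge0\quad\text{for all }x\notin D,\ v\in F(x).\tag{1.4}$$

The recent circumcentered method for paramonotone mappings also assumes (1.4) [2, Assumption 1.9]. The condition is restrictive. It fails for every nonzero constant mapping, so it excludes even the minimization of a linear function over a ball.

Other work avoids assuming (1.4) at a price. The methods of [3,5] add an inner feasibility loop. The method of [7] needs a known Slater point and an oracle for the Minty gap. The analysis of [9] needs global strong monotonicity and Lipschitz continuity.

In this paper we ask when the one-step iteration itself converges without (1.4). We assume paramonotonicity, the usual continuity, and the existence of a multiplier, as stated in (H1)–(H3) below. We prove the following.

1. Every run converges to a solution or tends to infinity (Theorem 2.1). Under (1.4) the whole sequence therefore converges, with no uniqueness condition.
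2. Let $C$ be bounded, or let $F$ be monotone on $R^n$ with $S$ bounded. Then (1.2) converges if $c_+(x)=O(\|x\|^3)$, or if $c$ is a finite maximum of convex polynomials (Theorem 3.1 and Corollary 3.1). For $n\ge3$ no exponent larger than 3 works for all steps (1.3), and no choice of steps works for all $c$ (Theorem 4.1).
3. If $F$ is a subdifferential or is co-coercive on $R^n$, then $c_+(x)=O(\|x\|^2)$ suffices for any $S$ (Theorem 3.2). This exponent is sharp for subdifferentials when $n\ge4$ (Example 1).
4. If $F$ is monotone on $R^n$ and the normalization also takes account of the subgradient of $c$, no condition on $c$ or $S$ is needed beyond (H3) (Theorem 3.3).

Our analysis uses the quasi-Fejér technique of [1,4]. The idea of letting the feasibility step absorb the error due to infeasibility appears in Nedić [12], under bounded subgradients and a global error bound. We assume neither. The main additional ingredient is that a steep cut of a slowly growing function must lie far from the solution, so that projecting onto it pulls the iterate inward (Lemma 3.2).

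Section 2 proves the alternative between convergence and escape. Section 3 gives conditions that exclude escape, and Section 4 shows that they are sharp. Section 5 treats the SFP.

## 2. A relaxed projection algorithm with variable steps

We use the following assumptions.

(H1) $F$ is monotone on an open set $U\supseteq C$. If $x_i\to x\in C$ and $v_i\in F(x_i)$, then $\{v_i\}$ is bounded and its accumulation points belong to $F(x)$.

(H2) $F$ is paramonotone on $C$: if $x,y\in C$, $v\in F(x)$, $e\in F(y)$ and $\langle v-e,x-y\rangle=0$, then $e\in F(x)$ and $v\in F(y)$.

(H3) There are $z\in C$, $e\in F(z)$ and $\mu\ge0$ such that
$$\langle e,z-x\rangle\le\mu\,c_+(x)\quad\text{for all }x\in R^n.\tag{2.1}$$

A point $z$ as in (H3) is called a *KKT point*. It clearly belongs to $S$.

**Remark.** If $c(x)<0$ for some $x$ (Slater's condition), every solution is a KKT point by the Lagrange multiplier theorem [13, Theorem 28.2]. A zero of $F$ in $C$ is always a KKT point. Conditions (H1) and (H2) hold for continuous mappings that are weakly co-coercive near $C$ in the sense of [14]. They also hold for maximal monotone paramonotone mappings with domain $R^n$, in particular for subdifferentials of finite convex functions [10].

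**Algorithm 1.** Take any $x^1\in R^n$. Given $x^k$, choose $v^k\in F(x^k)$ and $g^k\in\partial c(x^k)$, and put
$$C^k=\{x\mid c(x^k)+\langle g^k,x-x^k\rangle\le0\},\qquad x^{k+1}=P_{C^k}[x^k-\rho_ku^k].$$
Here $u^k=0$ if $v^k=0$, and otherwise $u^k=v^k/\eta_k$, where $\eta_k$ follows one of the rules

(R1) $\eta_k=\|v^k\|$;  (R2) $\eta_k=\max\{1,\|v^k\|\}$;  (R3) $\eta_k=\max\{\|v^k\|,\|g^k\|\}$.

Rule (R1) gives the algorithm of [8,14], and (R2) gives that of [4]. A statement that names no rule holds for all three. If $x^{k+1}=x^k$, then $x^k\in S$ and one may stop; in the analysis we let the iteration continue.

For a given $z\in C$ we write
$$r_k=\|x^k-z\|,\quad s_k=(1+r_k^2)^{1/2},\quad a_k=\langle u^k,z-x^k\rangle,\quad h_k=\operatorname{dist}[x^k,C^k].$$
Then $a_k\le r_k$ and $c_+(x^k)=h_k\|g^k\|$. If $h_k>0$, let
$$w_k=-\frac{c(x^k)+\langle g^k,z-x^k\rangle}{\|g^k\|},$$
which is the distance from $z$ to the boundary of $C^k$. If $h_k=0$, let $w_k=0$. In both cases $0\le w_k\le r_k$. We shall often use the inequality $2th\le\frac12h^2+2t^2$.

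**Lemma 2.1.** *For any $z\in C$ and any vectors $u^k$ with $\|u^k\|\le1$, we have $r_{k+1}\le r_k+\rho_k$ and*
$$r_{k+1}^2\le r_k^2+2\rho_ka_k+2\rho_k^2-\tfrac12h_k^2-2(h_k-\rho_k)_+w_k.\tag{2.2}$$

**Proof.** The first inequality holds because $z\in C^k$ and $P_{C^k}$ is nonexpansive. Put $y=x^k-\rho_ku^k$ and $\lambda=\|y-x^{k+1}\|$. Then $\lambda\ge(h_k-\rho_k)_+$, and so $\lambda^2\ge\frac12h_k^2-\rho_k^2$. Moreover
$$r_{k+1}^2=\|y-z\|^2-\lambda^2-2\langle y-x^{k+1},x^{k+1}-z\rangle .$$
The last inner product is nonnegative. If $h_k>0$, then $C^k$ is a halfspace and the inner product equals $\lambda w_k$. Since $\|y-z\|^2\le r_k^2+2\rho_ka_k+\rho_k^2$, (2.2) follows. □

**Lemma 2.2.** *Assume (H1) and (H2), and let $z$ be a KKT point. If $x\in C$, $v\in F(x)$ and $\langle v,x-z\rangle\le0$, then $v\in F(z)$ and $x$ is a KKT point.*

**Proof.** With $e$ as in (2.1), we have $0\le\langle e,x-z\rangle\le\langle v,x-z\rangle\le0$. By (H2), $v\in F(z)$ and $e\in F(x)$. Also $\langle e,x-y\rangle=\langle e,z-y\rangle\le\mu c_+(y)$ for all $y$. □

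**Lemma 2.3.** *Assume (H1) and (H2), and let $z$ be a KKT point. For each $R>0$ there is $\nu\ge0$ such that $a_k\le\nu c_+(x^k)$ whenever $r_k\le R$.*

**Proof.** Since $\eta_k\ge\|v^k\|$, it is enough to find $\nu$ with $\langle v,z-x\rangle\le\nu\|v\|c_+(x)$ for $\|x-z\|\le R$ and $v\in F(x)$. If there is none, there are such $x_i,v_i$ with
$$\langle v_i,z-x_i\rangle>i\|v_i\|c_+(x_i).\tag{2.3}$$
Then $v_i\ne0$ and $c_+(x_i)<R/i$. Along a subsequence, $x_i\to\bar x\in C$ and $x_i\in U$.

By monotonicity and (2.1), the left side of (2.3) is at most $\mu c_+(x_i)$. Hence $c_+(x_i)>0$ and $\|v_i\|<\mu/i$. Thus $0\in F(\bar x)$ by (H1), and $0\in F(z)$ by Lemma 2.2. Monotonicity now gives $\langle v_i,z-x_i\rangle\le0$, contrary to (2.3). □

**Theorem 2.1.** *Assume (H1)–(H3). Then either $\{x^k\}$ converges to a solution of (1.1), or $\|x^k\|\to\infty$.*

**Proof.** Suppose $\liminf\|x^k\|<\infty$, and let $z$ be any KKT point. Choose $R$ such that $r_k^2\le R^2-1$ for infinitely many $k$. Let $G$ bound the subgradients of $c$ on the ball of radius $R$ about $z$, and take $\nu$ from Lemma 2.3. Put $\kappa=\nu G+1$ and $b_k=\kappa h_k-a_k$. Whenever $r_k\le R$, we have $b_k\ge h_k\ge0$, and (2.2) gives
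$$r_{k+1}^2\le r_k^2-2\rho_kb_k+2(1+\kappa^2)\rho_k^2.\tag{2.4}$$

Take $k_0$ with $r_{k_0}^2\le R^2-1$ and $2(1+\kappa^2)\sum_{k\ge k_0}\rho_k^2\le1$. By induction, $r_k\le R$ and (2.4) hold for all $k\ge k_0$. Consequently $\lim r_k$ exists and $\sum_{k\ge k_0}\rho_kb_k<\infty$.

Since $\sum\rho_k=\infty$, there is a subsequence along which $b_k\to0$ and $x^k\to\bar x$. Along it, $h_k\to0$, $a_k\to0$ and $c_+(x^k)\le Gh_k\to0$. So $\bar x\in C$. By (H1) we may also assume $v^k\to\bar v\in F(\bar x)$. Then $\eta_k$ is bounded along the subsequence, and
$$\langle\bar v,z-\bar x\rangle=\lim\eta_ka_k=0 .$$
By Lemma 2.2, $\bar x$ is a KKT point. The first part of the proof, applied with $z=\bar x$, shows that $\lim\|x^k-\bar x\|$ exists. This limit is zero. □

**Corollary 2.1.** *Under (H1)–(H3) and (1.4), $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** Take $z$ from (1.4). If $\|x^k\|\to\infty$, then $a_k\le0$ for large $k$, so $r_{k+1}^2\le r_k^2+2\rho_k^2$. This makes $\{x^k\}$ bounded, a contradiction. □

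**Remark.** Corollary 2.1 contains the convergence assertion of [14, Theorem 3.1], without (F$_2$). It also strengthens the conclusion of [4] from accumulation points to the whole sequence.

## 3. Convergence without coercivity

We add one assumption.

(H4) Either $C$ is bounded, or $F$ is monotone on $R^n$ and at least one of the following holds: $S$ is bounded; $F$ has a zero in $C$; rule (R2) is used.

For a weakly co-coercive mapping that is monotone on $R^n$, condition (F$_2$) of [14] implies (H4).

If $F$ is monotone on $R^n$, then (2.1) gives
$$\langle v^k,z-x^k\rangle\le\langle e,z-x^k\rangle\le\mu c_+(x^k).\tag{3.1}$$

**Lemma 3.1.** *Under (H1)–(H4) there are a KKT point $z$ and $\nu\ge0$ such that $a_k\le\nu c_+(x^k)$ for all $k$.*

**Proof.** In the last two cases of (H4) this follows from (3.1), using $e=0$, $\mu=0$ in one case and $\eta_k\ge1$ in the other.

In the remaining cases let $z$ be a KKT point. Choose $R$ so that the open ball of radius $R$ about $z$ contains $C$, respectively $S$. By Lemma 2.3 we need only consider indices with $r_k>R$ and $a_k>0$. For these put $y^k=z+R(x^k-z)/r_k$. We claim that $c(y^k)\ge\delta$ for some fixed $\delta>0$.

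If $C$ is bounded, take for $\delta$ the minimum of $c$ on the sphere of radius $R$ about $z$. In the other case, monotonicity and $a_k>0$ give $\langle v,y^k-z\rangle<0$ for every $v\in F(y^k)$. If the claim failed, the points $y^k$ would have a limit $y\in C$ on the sphere, along some sequence of indices. By (H1), some $v\in F(y)$ would satisfy $\langle v,y-z\rangle\le0$. Lemma 2.2 would give $y\in S$, contrary to the choice of $R$.

By convexity and $c(z)\le0$, we get $\delta\le c(y^k)\le Rc(x^k)/r_k$. Hence $a_k\le r_k\le(R/\delta)c_+(x^k)$. □

We measure the growth of $c$ by a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ such that
$$c(x)\le(1+\|x\|)^2\,\omega(\|x\|)\quad\text{for all }x.\tag{3.2}$$

**Lemma 3.2.** *Let (3.2) hold and $z\in C$. Put $K=2(\|z\|+2)^2\omega(\|z\|+3)$ and $\omega_k=\omega(\|z\|+1+2r_k)$. If $a_k\le\nu_kc_+(x^k)$ with $\nu_k\ge0$, then*
$$r_{k+1}^2\le r_k^2+2(1+K^2\nu_k^2)\rho_k^2+2\rho_kr_k\min\{1,K\nu_k\rho_k\omega_k\}.\tag{3.3}$$

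**Proof.** Put $\theta=K\nu_k\rho_k\omega_k$. If $h_k=0$, then $a_k\le0$ and (3.3) follows from (2.2). If $\theta\ge1$, it follows from (2.2) and $a_k\le r_k$. So let $h_k>0$ and $\theta<1$.

At the point $y=z+(2w_k+1)g^k/\|g^k\|$, the affine minorant $c(x^k)+\langle g^k,\cdot-x^k\rangle$ of $c$ takes the value $(1+w_k)\|g^k\|$. Since $1+\|y\|\le(\|z\|+2)(1+w_k)$, (3.2) yields
$$\|g^k\|\le(\|z\|+2)^2(1+w_k)\,\omega(\|z\|+1+2w_k).$$
The right side is at most $K$ if $w_k\le1$, and at most $Kw_k\omega_k$ if $w_k>1$. Thus $\|g^k\|\le K(1+w_k\omega_k)$. Using $c_+(x^k)=h_k\|g^k\|$, we obtain
$$\begin{aligned}2\rho_ka_k&\le2K\nu_k\rho_kh_k+2\theta h_kw_k\\&\le\tfrac12h_k^2+2K^2\nu_k^2\rho_k^2+2(h_k-\rho_k)_+w_k+2\theta\rho_kr_k .\end{aligned}$$
The last step uses $\theta h_k\le(h_k-\rho_k)_++\theta\rho_k$ and $w_k\le r_k$. Substituting in (2.2) gives (3.3). □

**Theorem 3.1.** *Assume (H1)–(H4) and one of the following conditions.*

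(i) *There is $L>0$ such that $\|g\|\le L(1+\|x\|+c_+(x))$ for all $x\in R^n$ and $g\in\partial c(x)$.*

(ii) *(3.2) holds, and for some $q\in(1,2]$ we have $\sum\rho_k^q<\infty$ and $\int_0^\infty\omega(r)^{1-q}\,dr=\infty$.*

(iii) *(3.2) holds with $\log\omega(r)=o(r)$, and $\rho_k=O(1/k)$.*

*Then $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** By Theorem 2.1 it suffices to prove boundedness. Take $z$ and $\nu$ from Lemma 3.1. Below, $K_1,K_2$ do not depend on $k$.

*Case* (i). If $c_+(x^k)\le1+\|x^k\|$, then
$$a_k\le\nu h_k\|g^k\|\le2\nu L(1+\|x^k\|)h_k .$$
Otherwise $0<c_+(x^k)=h_k\|g^k\|\le2Lh_kc_+(x^k)$. Then $2Lh_k\ge1$ and $a_k\le r_k\le2Lr_kh_k$. In both situations $a_k\le K_1s_kh_k$, so (2.2) gives
$$s_{k+1}^2\le\big(1+2(1+K_1^2)\rho_k^2\big)s_k^2 .$$
By (1.3), $\{s_k\}$ is bounded.

*Case* (ii). From (3.3) and $s_{k+1}-s_k\le(s_{k+1}^2-s_k^2)/(2s_k)$ we get
$$s_{k+1}-s_k\le(1+K^2\nu^2)\rho_k^2+\rho_k\min\{1,K\nu\rho_k\omega_k\}.\tag{3.4}$$
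Put $\beta=\|z\|+3$, so that $\omega_k\le\omega(\beta s_k)$. We have $\min\{1,\theta\}\le\theta^{q-1}$ for $\theta\ge0$, the sequence $\{\rho_k\}$ is bounded, and $\omega\ge1$. Therefore
$$s_{k+1}-s_k\le K_2\,\rho_k^q\,\omega(\beta s_k)^{q-1}.$$
Let $\Phi(s)=\int_0^s\omega(\beta t)^{1-q}dt$. The integrand is positive and nonincreasing, so
$$\Phi(s_{k+1})-\Phi(s_k)\le\omega(\beta s_k)^{1-q}(s_{k+1}-s_k)_+\le K_2\rho_k^q .$$
Thus $\{\Phi(s_k)\}$ is bounded. Since $\Phi(s)\to\infty$ as $s\to\infty$, so is $\{s_k\}$.

*Case* (iii). Lemma 2.1 gives $r_k=O(\log(k+1))$, whence $\omega_k=O(\sqrt k)$. The right side of (3.4) is then $O(k^{-3/2})$, which is summable. □

For $\frac12<\alpha<1$ put
$$p_\alpha=\frac{2-\alpha}{1-\alpha}.$$

**Corollary 3.1.** *Under (H1)–(H4), $\{x^k\}$ converges to a solution of (1.1) in each of the following cases:*

(a) $c_+(x)=O(\|x\|^3)$;

(b) *$\rho_k=O(k^{-\alpha})$ with $\frac12<\alpha<1$, and $c_+(x)=O(\|x\|^p)$ with $p<p_\alpha$;*

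(c) *$c$ is the maximum of finitely many convex polynomials.*

**Proof.** For (a), use (ii) with $q=2$ and $\omega$ a multiple of $1+r$.

For (b), we may assume $p>2$. Since $(p_\alpha-2)(1/\alpha-1)=1$, there is $q\in(1/\alpha,2]$ with $(p-2)(q-1)\le1$. Use (ii) with $\omega$ a multiple of $(1+r)^{p-2}$.

For (c), we verify (i). A subgradient of a finite maximum is a convex combination of the active gradients, so it is enough to treat a single convex polynomial $c$. Put
$$P(x)=c(x)-c(0)-\langle\nabla c(0),x\rangle .$$
Then $0\le P(tx)\le P(x)$ for $t\in[0,1]$. Lagrange interpolation of $t\mapsto P(tx)$ at fixed nodes in $[0,1]$ gives $P(2x)\le\kappa P(x)$, with $\kappa$ depending only on the degree. For every unit vector $y$,
$$\langle\nabla P(x),y\rangle\le P(x+y)\le\tfrac12P(2x)+\tfrac12P(2y)\le\tfrac\kappa2P(x)+\text{const}.$$
As $P(x)\le c_+(x)+\text{const}\cdot(1+\|x\|)$, condition (i) follows. □

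The next result allows an arbitrary solution set under every rule, including (R1).

**Theorem 3.2.** *Let $F$ be the subdifferential of a finite convex function $\varphi$, or let $F$ be co-coercive on $R^n$. If (H3) holds and $c_+(x)=O(\|x\|^2)$, then $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** Conditions (H1) and (H2) hold, and $F$ is monotone on $R^n$. Let $z,e,\mu$ be as in (H3). If $0\in F(z)$, then (1.4) holds and Corollary 2.1 applies. So let $0\notin F(z)$.

We claim that there is $\varepsilon>0$ such that $a_k>0$ implies $\max\{\|v^k\|,c_+(x^k)\}\ge\varepsilon$. Otherwise $v^k\to0$ and $c_+(x^k)\to0$ along a sequence of indices with $a_k>0$. If $F$ is co-coercive with constant $\zeta>0$, then
$$\zeta\|v^k-e\|^2\le\langle v^k-e,x^k-z\rangle\le\mu c_+(x^k),$$
so $e=0$. If $F=\partial\varphi$, then for every $y$
$$\varphi(y)\ge\varphi(x^k)+\langle v^k,y-x^k\rangle\ge\varphi(z)-\mu c_+(x^k)+\langle v^k,y-z\rangle ,$$
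so $z$ minimizes $\varphi$. Both conclusions contradict $0\notin F(z)$, and the claim follows.

Let $a_k>0$. If $\|v^k\|\ge\varepsilon$, then $a_k\le\mu c_+(x^k)/\varepsilon$ by (3.1). Otherwise $a_k\le r_k\le r_kc_+(x^k)/\varepsilon$. Thus Lemma 3.2 applies with constant $\omega$ and $\nu_k=(1+\mu)s_k/\varepsilon$. It gives $s_{k+1}^2\le(1+K_3\rho_k^2)s_k^2$ for a constant $K_3$. So $\{x^k\}$ is bounded, and Theorem 2.1 applies. □

Under rule (R3), which has the same cost per iteration, the growth of $c$ plays no role.

**Theorem 3.3.** *Assume (H1)–(H3), let $F$ be monotone on $R^n$, and use rule (R3). Then $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** By (3.1) and $\eta_k\ge\|g^k\|$, we have $a_k\le\mu h_k$. Then (2.2) gives $r_{k+1}^2\le r_k^2+2(1+\mu^2)\rho_k^2$. Hence $\{x^k\}$ is bounded, and Theorem 2.1 applies. □

## 4. Sharpness of the conditions

We construct runs that zigzag to infinity along the edge of a curved wedge.

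**Theorem 4.1.** *Let $n\ge3$ and let $\{\rho_k\}$ be any sequence satisfying (1.3). There are a constant mapping $F$ and a finite convex function $c$, with $c(0)<0$ and $C$ the unit ball, such that $\|x^k\|\to\infty$ under (R1) and (R2), for a suitable starting point and choice of subgradients. Moreover, for any $\varepsilon>0$, $c$ can be chosen so that*

(a) *$c_+(x)=O(\|x\|^{p_\alpha+\varepsilon})$, if $\rho_k=k^{-\alpha}$ with $\frac12<\alpha<1$;*

(b) *$\log(1+c_+(x))=O(\|x\|^{1+\varepsilon})$, if $\rho_k=1/k$.*

**Proof.** We take $n=3$; for larger $n$, pad all vectors with zeros. Let $d=(\frac35,\frac45,0)$ and $F\equiv-d$. Both rules give $u^k=-d$.

*Step 1: the cuts.* Fix $\gamma\in(0,1)$ and $T\ge1$ with $(1-\gamma)T^\gamma\ge3$. For $t\ge T$ and $\sigma=\pm1$ define
$$N_{t,\sigma}=(-\gamma t^{\gamma-1},\,1,\,2\sigma),\qquad \ell_{t,\sigma}(x)=\langle N_{t,\sigma},x\rangle-(1-\gamma)t^\gamma .$$
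Since $0<\gamma t^{\gamma-1}<1$, for all $t,t'\ge T$ we have
$$\langle N_{t,\sigma},d\rangle\ge\tfrac15,\qquad\langle N_{t,\sigma},N_{t',-\sigma}\rangle<0,\qquad\ell_{t,\sigma}(x)\le3\|x\|-(1-\gamma)t^\gamma.\tag{4.1}$$
For $x_1\ge T$ put $E_\sigma(x)=x_2+2\sigma x_3-x_1^\gamma$. By concavity of $t^\gamma$,
$$E_\sigma(x)=\ell_{x_1,\sigma}(x)\ge\ell_{t,\sigma}(x)\quad\text{for all }t\ge T.\tag{4.2}$$

*Step 2: the function $c$.* Put $\rho_0=1$ and $\tau_k=\sum_{1\le i<k}\rho_i$. Since $\tau_k\to\infty$, there is a continuous nondecreasing $m:[1,\infty)\to[1,\infty)$ with
$$m(t)\ge1/\rho_{k-1}\quad\text{whenever }2t\ge\tau_k.\tag{4.3}$$
Let $\Lambda(t)=15\,t\,m(t)$ and
$$c(x)=\max\Big\{\|x\|-1,\ \sup_{t\ge T,\ \sigma=\pm1}\Lambda(t)\ell_{t,\sigma}(x)\Big\}.$$
By (4.1), $\ell_{t,\sigma}(x)>0$ forces $t\le(3\|x\|/(1-\gamma))^{1/\gamma}$. Hence $c$ is finite and convex, and the supremum is attained wherever it is positive. Also $c(0)=-1$, and $C$ is the unit ball.

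*Step 3: the run.* Start from $x^1=(T,T^\gamma+1,0)$. We prove by induction that
$$x^k_1\ge T+\tfrac35\tau_k,\qquad\min_\sigma E_\sigma(x^k)\ge0,\qquad\max_\sigma E_\sigma(x^k)\ge\tfrac15\rho_{k-1}.\tag{4.4}$$
This is clear for $k=1$. Suppose it holds for $k$. Lemma 2.1 with $z=0$ gives $\|x^k\|\le3T+\tau_k\le3x_1^k$. By (4.2)–(4.4), the supremum in the definition of $c(x^k)$ is at least
$$\tfrac15\Lambda(x^k_1)\rho_{k-1}\ge3x_1^k\ge\|x^k\| .$$
So $c(x^k)=\Lambda(t)\ell_{t,\sigma}(x^k)>0$ for some $t,\sigma$. Take $g^k=\Lambda(t)N_{t,\sigma}\in\partial c(x^k)$. Then $C^k=\{\ell_{t,\sigma}\le0\}$, and $x^k+\rho_kd\notin C^k$ by (4.1). Therefore, for some $\lambda>0$,
$$x^{k+1}=x^k+\rho_kd-\lambda N_{t,\sigma},\qquad\ell_{t,\sigma}(x^{k+1})=0 .$$
It follows that $x_1^{k+1}\ge x^k_1+\frac35\rho_k$, and $E_\sigma(x^{k+1})\ge0$ by (4.2). With $t'=x_1^k$, (4.1) and (4.2) also give
$$\begin{aligned}E_{-\sigma}(x^{k+1})&\ge\ell_{t',-\sigma}(x^{k+1})\\&=E_{-\sigma}(x^k)+\rho_k\langle N_{t',-\sigma},d\rangle-\lambda\langle N_{t',-\sigma},N_{t,\sigma}\rangle\ge\tfrac15\rho_k .\end{aligned}$$
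This proves (4.4) for all $k$, and hence $\|x^k\|\to\infty$.

*Step 4: growth.* By Step 2, for $r=\|x\|\ge T$,
$$c(x)\le3r\,\Lambda\big((3r/(1-\gamma))^{1/\gamma}\big).$$
If $\rho_k=k^{-\alpha}$, then $\tau_k\ge(k-1)^{1-\alpha}$, so $m(t)=(2t)^{\alpha/(1-\alpha)}$ satisfies (4.3). Then $c_+(x)=O(r^{1+1/(\gamma(1-\alpha))})$. If $\rho_k=1/k$, then $\tau_k\ge\log k$, so $m(t)=e^{2t}$ satisfies (4.3). Then $\log(1+c_+(x))=O(r^{1/\gamma})$. Taking $\gamma$ close to 1 gives (a) and (b). □

**Remark.** These problems satisfy (H1)–(H4), and all hypotheses of [14, Theorem 3.1] except coercivity. Since $p_\alpha\to3$ as $\alpha\to\frac12$, the exponent 3 in Corollary 3.1(a) cannot be increased. Nor can $p_\alpha$ be increased in Corollary 3.1(b), or $o(r)$ be replaced by $O(r^{1+\varepsilon})$ in Theorem 3.1(iii).

**Example 1** (the exponent 2 in Theorem 3.2). Keep the notation of the last proof, with $\rho_k=k^{-\alpha}$. For $(x,s)\in R^3\times R$ let
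$$\varphi(x,s)=\max\{|s-1|,e^{-\langle d,x\rangle}\},\qquad c(x,s)=\max\Big\{s,\ \sup_{t\ge T,\ \sigma=\pm1}10\,m(t)\ell_{t,\sigma}(x)\Big\},$$
and let $F=\partial\varphi$. The origin minimizes $\varphi$ over $C$, and $c(0,-1)<0$. So (H3) holds.

Start from $(x^1,1)$ and use (R1). At any point with $s=1$ the normalized direction is $(-d,0)$. Whenever (4.4) holds, the supremum is at least $2>s$. Hence the induction of Step 3 goes through with $s$ remaining equal to 1, and the run tends to infinity.

Here $c_+=O(r^{1+\alpha/(\gamma(1-\alpha))})$, and this exponent tends to 2 as $\gamma\to1$ and $\alpha\to\frac12$. For $n>4$, add coordinates on which $\varphi$ and $c$ do not depend. The example also shows that (H4) cannot be omitted from Corollary 3.1(a).

**Example 2** (solvability cannot replace (H3)). Let $n=2$, $F\equiv(0,-1)$, and let $\{\rho_k\}$ satisfy (1.3). Put $\delta_j=(1+\rho_1+\dots+\rho_j)^{-1}$. Then $\sum\rho_k\delta_k=\infty$ by the Abel–Dini theorem. Choose $\varepsilon_1=\frac12$ and $0<\varepsilon_{j+1}<\varepsilon_j(1-\delta_{j+1}/\delta_j)$. Define
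$$\psi(x)=\|x\|-x_1,\qquad c(x)=\sup_{j\ge1}\varepsilon_j(\psi(x)-\delta_{j+1})_+ .$$
The function $c$ is convex and 1-Lipschitz, so all three rules give $\eta_k=1$. Also $S=C=[0,\infty)\times\{0\}$.

Start from $x^1=(3,4)$. We show that $x^k$ has positive coordinates and $\psi(x^k)\ge\delta_k$ for all $k$. Suppose this holds for $k$. For $j>k$,
$$\varepsilon_j\psi(x^k)<\varepsilon_k(\psi(x^k)-\delta_{k+1}),$$
so the supremum defining $c(x^k)$ is attained at some $j\le k$. Let $\vartheta$ be the polar angle of $x^k$, and put $N=\nabla\psi(x^k)=(\cos\vartheta-1,\sin\vartheta)$. With $g^k=\varepsilon_jN$ we get $C^k=\{y\mid\langle N,y\rangle\le\delta_{j+1}\}$. Thus
$$x^{k+1}=x^k+(0,\rho_k)-\lambda N,\qquad\lambda\ge\frac{\rho_k\sin\vartheta}{\|N\|^2},\qquad\langle N,x^{k+1}\rangle=\delta_{j+1}.$$
Since $\|N\|^2=2(1-\cos\vartheta)$ and $x_2^k\ge\psi(x^k)$,
$$x_1^{k+1}-x_1^k\ge\tfrac12\rho_k\sin\vartheta\ge\frac{\rho_k\delta_k}{2\|x^k\|}.$$
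Moreover $\psi(x^{k+1})\ge\langle N,x^{k+1}\rangle\ge\delta_{k+1}$, and $\langle N,x^{k+1}\rangle>0$ forces $x_2^{k+1}>0$. This completes the induction. Summing the last display shows that $\{x^k\}$ is unbounded. So Theorems 3.1–3.3 fail if (H3) is weakened to $S\ne\emptyset$.

## 5. An application

Let $A\ne0$ be an $m$ by $n$ matrix and let $Q\subseteq R^m$ be nonempty, closed and convex. The SFP asks for $x\in C$ with $Ax\in Q$. The mapping $f(x)=A^T(I-P_Q)Ax$ is the gradient of $\frac12\operatorname{dist}[Ax,Q]^2$, and it is co-coercive on $R^n$ [6, Lemma 8.1]. Hence, for $F=f$, the set $S$ consists of the minimizers of $\operatorname{dist}[Ax,Q]$ over $C$.

In [14, Theorem 4.2] the SFP is assumed to be solvable, $Q$ to be bounded and $A$ to have full column rank. Our results also cover inconsistent problems.

**Theorem 5.1.** *Let $F=f$. If the SFP has a solution, then $\{x^k\}$ converges to one. If it has none, but $S\neq\emptyset$ and Slater's condition holds, then $\{x^k\}$ converges to a point of $S$ in each of the following cases:*

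(a) $c_+(x)=O(\|x\|^2)$;

(b) *$S$ is bounded, and $c$ is as in Corollary 3.1(a) or (c);*

(c) *rule (R3) is used.*

**Proof.** A solution of the SFP is a zero of $f$ in $C$, so (H3) and (1.4) hold and Corollary 2.1 applies. Cases (a), (b) and (c) follow from Theorem 3.2, Corollary 3.1 and Theorem 3.3, respectively. □

Yang [14] asked whether convergence persists when $Q=\{y\mid\chi(y)\le0\}$, with $\chi$ finite and convex, is also replaced by its linearization $Q^k$ at $Ax^k$. López et al. [11] proved such a result with different, self-adaptive steps. For solvable problems, Lemma 2.1 gives a short positive answer for the original steps; we claim no priority for this observation.

Use (R1) with $v^k=A^T(I-P_{Q^k})Ax^k$. Let $z$ solve the SFP and put $d_k=\operatorname{dist}[Ax^k,Q^k]$. Then $\langle v^k,x^k-z\rangle\ge d_k^2$ and $\|v^k\|\le\|A\|d_k$. So $a_k\le-d_k/\|A\|$, and (2.2) gives
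$$r_{k+1}^2\le r_k^2-2\rho_k\big(d_k/\|A\|+h_k\big)+4\rho_k^2 .$$
Therefore $\lim r_k$ exists and $\liminf(d_k+h_k)=0$. The subgradients of $c$ and $\chi$ are bounded along the run, so some accumulation point solves the SFP. Taking this point as $z$ shows that the whole sequence converges to it.

Two questions are left open: the critical growth exponent when $n=2$, and the borderline case $p=p_\alpha$ of Corollary 3.1(b).
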